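# A Short Proof of the Stability of Spherical Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability theorem of Gao, Gama and Ribeiro concerns a spherical convolutional neural network (Spherical CNN) whose input is deformed by a diffeomorphism $\epsilon$-close to a rotation. It bounds the change of the output, modulo rotations, by $8C_h^LC_\sigma^LF^{L-1}\epsilon\|x\|+\mathcal O(\epsilon^2)$. We derive this bound from one change of variables and the Cauchy–Schwarz inequality. The result holds at every point of the sphere, with $7\pi/3$ in place of $8$ and no remainder, for all $\epsilon\le1/2$. We assume the Jacobian bounds on which the original proof relies. The printed hypothesis leaves one term of the Jacobian uncontrolled, and we show that the statement is false if nothing is assumed about that term.

**Keywords:** Spherical convolutional neural networks, deformation stability, Lipschitz filters, change of variables

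## 1. Introduction

Panoramic images, range scans and three-dimensional shapes are often recorded as functions on the sphere. Spherical CNNs process such data by alternating spherical convolutions with pointwise nonlinearities, so that rotating the input rotates the output [2, 3]. Real distortions are seldom exact rotations, which raises the question of how the network responds to an approximate one.

Mallat [4] studied the corresponding question for Euclidean scattering transforms. Later work treats scattering on compact manifolds [5], continuous graph networks [6] and manifold neural networks [7]. For Spherical CNNs with Lipschitz filters, the answer is the theorem of Gao, Gama and Ribeiro [1, Thms. 1 and 2], and theirs is the only proof of it that we know. It factors the difference of two operators and bounds the factors separately. It then expands a kernel in five angular variables, compares local rotations, and applies Schur's test, which is used again for the deeper layers.

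We estimate one output value at a time instead. That value is the inner product of the input with a bounded Lipschitz function, so Cauchy–Schwarz suffices. The operator factorization, both Schur tests, the Euler angles and the comparison of local rotations are no longer needed. Our contributions are as follows.

(i) *Stability of filters (Section 3).* We prove the filter bound of [1] pointwise, with a smaller constant and no remainder [Thm. 1].

(ii) *Stability of Spherical CNNs (Section 4).* The pointwise bound passes through the remaining layers by the triangle inequality, which gives the main theorem of [1] with the same improvements [Thm. 2].

(iii) *The hypothesis (Sections 3.2 and 5).* The proof in [1] computes a $2\times2$ Jacobian as the product of its diagonal entries. We assume the resulting bounds for the true Jacobian. We also recover the printed conclusion from the printed hypothesis whenever the omitted term is at most $\epsilon$ [Cor. 1]. Some restriction of this kind is unavoidable [Prop. 2].

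Several ingredients are borrowed. The change of variables, the split into a displacement term and a Jacobian term, and the recursion over layers are already in [1]. The reduction to an azimuthally averaged filter goes back to Driscoll and Healy [8]. Keriven, Bietti and Vaiter [6] measure a deformation by how far the transported density is from one. King, Mixon, Perlmutter and Ver Hoef [9] bound individual wavelet coefficients under affine maps through the change in the template. The variance inequality that removes the remainder is that of Bhatia and Davis [10], and we include its one-line proof.

Section 2 fixes notation and Section 6 concludes. Appendices A–C contain the whole proof of the main theorem. Appendices D and E concern only the printed hypothesis.

## 2. Spherical Convolutional Neural Networks

We recall the signals (Sec. 2.1), filters (Sec. 2.2) and networks (Sec. 2.3) considered in [1].

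### 2.1. Spherical signal

A point $u$ of the unit sphere $\mathbb S_2$ has polar angle $\theta_u\in[0,\pi]$ and azimuth $\phi_u\in[0,2\pi)$. Let $d$ be the arc distance and $u_0$ the north pole, so that $\theta_u=d(u_0,u)$. Put

$$
dm=\frac{d\theta\,d\phi}{2\pi^2},\qquad w(u)=\frac\pi2\sin\theta_u. \tag{1}
$$

Both $dm$ and $w\,dm$ are probability measures. The second is the uniform measure, which is rotation invariant.

A spherical signal is a measurable function $x:\mathbb S_2\to\mathbb R$. As in [1], its norm is given by $\|x\|^2=\int x^2\,dm$, and $\mathbb L^2(\mathbb S_2)$ is the space of signals of finite norm. Clearly $\|x\|\le\|x\|_\infty:=\sup|x|$. For a map $\tau:\mathbb S_2\to\mathbb S_2$ we write $x_\tau=x\circ\tau$.

### 2.2. Spherical convolution

Let $dr$ be the Haar probability measure on $\mathrm{SO}(3)$. A filter $h:\mathbb S_2\to\mathbb R$ acts by

$$
H(x)(u)=\int_{\mathrm{SO}(3)}h(r^{-1}u)\,x(ru_0)\,dr. \tag{2}
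$$

**Definition 1 (Lipschitz filter).** The filter is Lipschitz with constant $C_h$ if $|h(u)|\le C_h$ and $|h(u)-h(v)|\le C_h\,d(u,v)$ for all $u,v$.

### 2.3. Spherical convolutional neural network

A Spherical CNN with $L$ layers and filters $\mathcal H=\{H_\ell^{fg}\}$ computes

$$
x_\ell^g=\sigma_\ell\Big(\sum_{f=1}^{F_{\ell-1}}H_\ell^{fg}(x_{\ell-1}^f)\Big),\qquad g=1,\dots,F_\ell,\quad \ell=1,\dots,L. \tag{3}
$$

The input is $x_0=x$ and the output is $\Phi(x;\mathcal H)=x_L$. As in [1, Appendix E], each of these has one feature, and the hidden layers have $F$ features.

**Definition 2 (Lipschitz nonlinearity).** A function $\sigma:\mathbb R\to\mathbb R$ is Lipschitz with constant $C_\sigma$ if $|\sigma(s)-\sigma(t)|\le C_\sigma|s-t|$ for all $s,t$.

We do not need the further assumption $\sigma(0)=0$ made in [1].

## 3. Stability of Spherical Convolutional Filters

### 3.1. Kernel form and rotation equivariance

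Everything we use about filters follows from one formula.

**Proposition 1.** *Let $H$ be a Lipschitz filter with constant $C_h$, and put $\bar h(t)=\frac1{2\pi}\int_0^{2\pi}h(t,\phi)\,d\phi$. For every signal $x$ integrable with respect to $w\,dm$,*

$$
H(x)(u)=\int k_u\,x\,dm,\qquad k_u(v)=\bar h\big(d(u,v)\big)\,w(v). \tag{4}
$$

*Moreover:*

*(a) $|k_u|\le\frac\pi2C_h$, and $k_u$ is $\pi C_h$-Lipschitz;*

*(b) $H(x_r)=H(x)_r$ for every rotation $r$;*

*(c) $\|H(x)\|_\infty\le C_h\|x\|_\infty$.*

*Proof.* See Appendix A. ∎

### 3.2. Perturbation size modulo rotations

Outputs are compared in the rotation distance of [1],

$$
\|y-\hat y\|_{\mathrm{SO}(3)}=\inf_{r\in\mathrm{SO}(3)}\|y-\hat y_r\|. \tag{5}
$$

Write a diffeomorphism $\xi$ of the sphere in coordinates as $(\theta,\phi)\mapsto(\theta+\xi^\theta,\phi+\xi^\phi)$. Let $M$ be the $2\times2$ derivative matrix of the displacement $(\xi^\theta,\xi^\phi)$. The Jacobian of $\xi$, defined away from the poles and their preimages, is

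$$
J=|\det(I+M)|=\big|(1+\partial_\theta\xi^\theta)(1+\partial_\phi\xi^\phi)-\partial_\phi\xi^\theta\,\partial_\theta\xi^\phi\big|. \tag{6}
$$

**Definition 3 (Perturbation size).** A diffeomorphism $\tau$ has size at most $\epsilon$ modulo rotations if $\tau=\xi\circ r^*$ for some rotation $r^*$, where

$$
d\big(u,\xi(u)\big)\le\epsilon\quad\text{for all }u, \tag{7a}
$$

$$
(1-\epsilon)^2\le J\le(1+\epsilon)^2\quad\text{almost everywhere}. \tag{7b}
$$

**Remark 1 (Relation to the hypothesis of [1]).** The assumption in [1] is

$$
\|\xi\|\le\epsilon,\qquad\|\nabla\xi\|\le\epsilon\le\tfrac12, \tag{8}
$$

where $\xi=\tau\circ(r^*)^{-1}$ and $r^*$ minimizes the larger of these two quantities.

Here $\|\xi\|$ is the largest angle of the rotations $r_{\xi(u)}r_u^{-1}$, where $r_u$ carries $u_0$ to $u$ along a shortest arc. Since $r_{\xi(u)}r_u^{-1}$ sends $u$ to $\xi(u)$, the first condition implies (7a).

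The second condition enters the proof in [1] only through (7b). It does imply (7b) if $\|\nabla\xi\|$ is the supremum of the operator norm of $M$, because the singular values of $I+M$ then lie in $[1-\epsilon,1+\epsilon]$. As printed, however, $\|\nabla\xi\|$ bounds only the diagonal entries of $M$, and [1, Appendix C] omits the last product in (6). Put

$$
\kappa=\sup\big|\partial_\phi\xi^\theta\,\partial_\theta\xi^\phi\big|.
$$

The determinant formula of [1] is correct exactly when $\kappa=0$, and in that case the printed hypothesis also implies (7b). Corollary 1 and Proposition 2 deal with $\kappa>0$.

### 3.3. Stability to diffeomorphism perturbations

**Theorem 1 (Stability of spherical filters).** *Let $x\in\mathbb L^2(\mathbb S_2)$ and let $H$ be a Lipschitz filter with constant $C_h$. If $\tau=\xi\circ r^*$ has size at most $\epsilon\le1/2$ modulo rotations [cf. Def. 3], then*

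$$
\|H(x)-H(x_\tau)\|_{\mathrm{SO}(3)}\le\|H(x)-H(x_\xi)\|_\infty\le\frac{7\pi}3\,C_h\,\epsilon\,\|x\|. \tag{9}
$$

*Proof.* See Appendix B. ∎

Since $7\pi/3<8$, this improves the bound $8C_h\epsilon\|x\|+\mathcal O(\epsilon^2)$ of [1, Thm. 1]. The same calculation also tolerates a nonzero $\kappa$.

**Corollary 1.** *Let $x$ and $H$ be as in Theorem 1. Assume (8) as printed, and let $\kappa<(1-\epsilon)^2$. With $s=2\epsilon+\kappa$,*

$$
\|H(x)-H(x_\tau)\|_{\mathrm{SO}(3)}\le\|H(x)-H(x_\xi)\|_\infty\le\frac\pi2\Big(2\epsilon+\frac{s}{\sqrt{(1+\epsilon^2)^2-s^2}}\Big)C_h\|x\|. \tag{10}
$$

*If $\kappa\le\epsilon$, the right side is at most $8C_h\epsilon\|x\|+\mathcal O(\epsilon^2)$ as $\epsilon\to0$.*

*Proof.* See Appendix D. ∎

The condition $\kappa\le\epsilon$ is mild. A bound of $\epsilon$ on all four entries of $M$ already gives $\kappa\le\epsilon^2$.

## 4. Stability of Spherical Convolutional Neural Networks

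Only the first layer sees the deformation. Each later layer multiplies the largest pointwise error by at most $C_hC_\sigma F$.

**Theorem 2 (Stability of Spherical CNNs).** *Let $x\in\mathbb L^2(\mathbb S_2)$. Let $\Phi$ be the network (3), with filters and nonlinearities that are Lipschitz with constants $C_h$ and $C_\sigma$. If $\tau=\xi\circ r^*$ has size at most $\epsilon\le1/2$ modulo rotations [cf. Def. 3], then*

$$
\begin{aligned}
\|\Phi(x;\mathcal H)-\Phi(x_\tau;\mathcal H)\|_{\mathrm{SO}(3)}
&\le\|\Phi(x;\mathcal H)-\Phi(x_\xi;\mathcal H)\|_\infty\\
&\le\frac{7\pi}3\,C_h^LC_\sigma^LF^{L-1}\epsilon\,\|x\|.
\end{aligned}\tag{11}
$$

*If instead $\tau$ satisfies (8) as printed and $\kappa\le\epsilon$, the same two quantities are at most $8C_h^LC_\sigma^LF^{L-1}\epsilon\|x\|+\mathcal O(\epsilon^2)$ as $\epsilon\to0$.*

*Proof.* See Appendix C. ∎

If the last layer has several features, the bound holds for each of them with the same rotation $r^*$.

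**Remark 2.** The norm $\|\cdot\|$ lacks the weight $\sin\theta$ and is therefore not rotation invariant. Such invariance is invoked in [1, Appendix C]. Our proof does not use it.

## 5. Examples

Two families illustrate the role of the omitted Jacobian term.

**Perturbations along latitudes.** The non-rigid perturbations in the experiments of [1] move points along their circles of latitude. A diffeomorphism of this kind has $\xi^\theta=0$, so $\kappa=0$. For it, the printed bounds (8) alone give (9) and (11).

**Crossed oscillations.** If the polar displacement oscillates in $\phi$ and the azimuthal displacement oscillates in $\theta$, areas can change substantially while both quantities in (8) tend to zero.

**Proposition 2.** *Let $h\equiv1$. There are a continuous signal $x$ and smooth diffeomorphisms $\tau_n$, satisfying (8) as printed with $\epsilon_n\to0$, such that*

$$
\sup_n\frac{\|H(x)-H(x_{\tau_n})\|_{\mathrm{SO}(3)}}{\epsilon_n}=\infty.
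$$

*Proof.* See Appendix E. ∎

This filter is also a one-layer network with the identity as its nonlinearity. Hence neither theorem of [1] holds with $\kappa$ unrestricted, even if the constant $8$ is enlarged and the remainder may depend on $x$.

## 6. Conclusions

Each value of a spherical convolution is an inner product with a bounded Lipschitz kernel. A deformation shifts this kernel slightly and multiplies it by a density close to one. Cauchy–Schwarz turns these two facts into a pointwise stability bound, which the later layers propagate. The counterexample shows that control of the density cannot be dropped.

## Appendix A. Proof of Proposition 1

Let $z$ be a rotation about the polar axis. Replacing $r$ by $rz$ in (2) changes neither $dr$ nor $ru_0$. Averaging over $z$ therefore replaces $h(r^{-1}u)$ by

$$
\bar h\big(d(r^{-1}u,u_0)\big)=\bar h\big(d(u,ru_0)\big).
$$

The point $ru_0$ has the uniform distribution $w\,dm$, which proves (4).

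The points $(t,\phi)$ and $(t',\phi)$ are at distance $|t-t'|$, so $\bar h$ is bounded by $C_h$ and is $C_h$-Lipschitz. By the triangle inequality, the same holds for $\bar h(d(u,\cdot))$. Likewise $w=\frac\pi2\sin d(u_0,\cdot)$ is bounded by $\frac\pi2$ and is $\frac\pi2$-Lipschitz. Their product therefore satisfies (a).

Part (b) holds because rotations preserve $d$ and $w\,dm$. Part (c) holds because $|\bar h|\le C_h$ and $\int w\,dm=1$. ∎

## Appendix B. Proof of Theorem 1

By Proposition 1(b), $H(x_\xi)$ is $H(x_\tau)$ rotated by $(r^*)^{-1}$. Together with $\|\cdot\|\le\|\cdot\|_\infty$, this gives the first inequality in (9).

For the second, suppose that (7a) holds and $0<a\le J\le b$ almost everywhere. Put $\rho=1/(J\circ\xi^{-1})$. The change of variables formula¹ reads $\int f\circ\xi\,dm=\int f\rho\,dm$.

Fix $u$ and write $k=k_u$ and $\tilde k=k\circ\xi^{-1}$. Taking $f=\tilde kx$ and using (4),

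$$
H(x_\xi)(u)-H(x)(u)=\int\big[(\tilde k-k)+(\rho-1)\tilde k\big]\,x\,dm.
$$

Proposition 1(a) and (7a) give $|\tilde k-k|\le\pi C_h\epsilon$ and $|\tilde k|\le\frac\pi2C_h$. By Cauchy–Schwarz,

$$
|H(x_\xi)(u)-H(x)(u)|\le\frac\pi2\big(2\epsilon+\|\rho-1\|\big)\,C_h\|x\|. \tag{B.1}
$$

Taking $f=1$ shows that $\int\rho\,dm=1$. Integrating the inequality $(1/a-\rho)(\rho-1/b)\ge0$ then gives

$$
\|\rho-1\|^2=\int\rho^2\,dm-1\le\frac{(1-a)(b-1)}{ab}. \tag{B.2}
$$

For $a=(1-\epsilon)^2$ and $b=(1+\epsilon)^2$, the right side is $\epsilon^2(4-\epsilon^2)/(1-\epsilon^2)^2$. Since $\epsilon\le1/2$, we obtain $\|\rho-1\|\le8\epsilon/3$. Substituting this into (B.1) yields the constant $\frac\pi2(2+\frac83)=\frac{7\pi}3$. ∎

¹ If $T:V\to\mathbb R^2$ is injective and differentiable on an open set $V\subset\mathbb R^2$, then $T$ maps null sets to null sets, and $\int_{T(V)}f=\int_V(f\circ T)\,|\det DT|$ for measurable $f\ge0$, hence also for integrable $f$ [11, Lemma 7.25 and Thm. 7.26]. We apply this in the coordinates $(\theta,\phi)$ after removing the closed meridian $\phi=0$ and its preimage under $\xi$, both of which are null.

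## Appendix C. Proof of Theorem 2

Filters, sums and pointwise nonlinearities all commute with rotations. Thus $\Phi(x_\xi;\mathcal H)$ is a rotation of $\Phi(x_\tau;\mathcal H)$, which gives the first inequality in (11).

Let $x_\ell^g$ and $\hat x_\ell^g$ be the features computed from $x$ and $x_\xi$, and put $e_\ell=\max_g\|x_\ell^g-\hat x_\ell^g\|_\infty$. Theorem 1 and Proposition 1(c), applied to (3), give respectively

$$
e_1\le C_\sigma\,\frac{7\pi}3C_h\epsilon\|x\|,\qquad e_\ell\le C_\sigma FC_h\,e_{\ell-1}\quad(2\le\ell\le L).
$$

Iterating proves (11). For the last assertion of the theorem, bound $e_1$ by Corollary 1 instead. ∎

## Appendix D. Proof of Corollary 1

Condition (7a) holds by Remark 1. By (6) and (8), $J$ lies between

$$
a=(1-\epsilon)^2-\kappa=1+\epsilon^2-s>0\quad\text{and}\quad b=(1+\epsilon)^2+\kappa=1+\epsilon^2+s.
$$

Here $(1-a)(b-1)=s^2-\epsilon^4$ and $ab=(1+\epsilon^2)^2-s^2$, so (B.1) and (B.2) give (10).

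If $\kappa\le\epsilon\le1/3$, then $\kappa<(1-\epsilon)^2$ and $s\le3\epsilon$. The coefficient of $C_h\|x\|$ in (10) is then at most

$$
\frac\pi2\Big(2+\frac3{\sqrt{1-7\epsilon^2}}\Big)\epsilon=\frac{5\pi}2\epsilon+\mathcal O(\epsilon^3),
$$

and $5\pi/2<8$. ∎

## Appendix E. Proof of Proposition 2

Choose a nonzero smooth function $\chi:\mathbb R\to[0,1]$ supported in $[\pi/4,3\pi/4]$. For large integers $n$, set

$$
\tau_n(\theta,\phi)=(\theta,\phi)+\frac{\chi(\theta)}{2n}\,(\sin n\phi,\ \sin n\theta).
$$

Uniformly in $(\theta,\phi)$, the derivative of the displacement is

$$
M_n=\frac{\chi(\theta)}2\begin{pmatrix}0&\cos n\phi\\ \cos n\theta&0\end{pmatrix}+\mathcal O(1/n).
$$

Its operator norm is at most $3/4$ for large $n$. By the contraction principle and the inverse function theorem, $\tau_n$ is a smooth diffeomorphism of $\mathbb R^2$. It commutes with $\phi\mapsto\phi+2\pi$ and is the identity outside the band $\pi/4\le\theta\le3\pi/4$. It therefore defines a smooth diffeomorphism of the sphere that preserves this band.

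The diagonal entries of $M_n$ are $\mathcal O(1/n)$. So is $\|\tau_n\|$, because $u\mapsto r_u$ is smooth on the compact band. Minimizing over rotations cannot increase the larger of these two quantities. Hence (8) holds as printed with $\epsilon_n=K/n$, for some constant $K$.

On the other hand, the Jacobian of $\tau_n$ is

$$
J_n=1-\tfrac14\chi(\theta)^2\cos n\theta\cos n\phi+\mathcal O(1/n).
$$

For $h\equiv1$, the output $H(x)$ is the constant $\int xw\,dm$. The rotation distance between $H(x)$ and $H(x_{\tau_n})$ is thus $|\Lambda_n(x)|$, where, by a change of variables,

$$
\Lambda_n(x)=\int(x_{\tau_n}-x)\,w\,dm=\int x_{\tau_n}\big[w-(w\circ\tau_n)J_n\big]\,dm.
$$

Composition with $\tau_n$ is an isometric bijection of the Banach space $C(\mathbb S_2)$. The norm of $\Lambda_n$ on this space is therefore

$$
\int\big|w-(w\circ\tau_n)J_n\big|\,dm=\frac14\int w\chi^2\,|\cos n\theta\cos n\phi|\,dm+\mathcal O(1/n).
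$$

Since $|\cos|$ has mean $2/\pi$, this tends to $\pi^{-2}\int w\chi^2\,dm>0$. The functionals $\Lambda_n/\epsilon_n$ thus have unbounded norms. By the uniform boundedness principle, some continuous $x$ satisfies $\sup_n|\Lambda_n(x)|/\epsilon_n=\infty$. ∎
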